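# Lower Bounds for Partial Individual Preference Stability in Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is individual preference (IP) stable if no point has a smaller average distance to another cluster than to its own. Such clusterings need not exist, and two natural responses are to exclude some points or to tolerate some unstable points. We show that both can fail almost completely. First, there are Euclidean data sets of $n$ points in which no subset of more than $O(n/\log n)$ points has an IP-stable $k$-clustering, for any $2\le k\le\sqrt n$. Second, for every fixed $k\ge2$, it is NP-hard to distinguish such data sets from those that have an IP-stable $k$-clustering of all their points. Third, if $k\to\infty$ and $k=o(n)$, there are data sets in which every $k$-clustering leaves a $1-o(1)$ fraction of the points unstable. For each of the two relaxations, this determines the range of $k$ in which a constant fraction of the points can be guaranteed.

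## 1 Introduction

Ahmadi et al. (2022) introduced IP-stability as a guarantee to the individuals in a data set: each of them should be at least as well represented by its own cluster as by any other. They gave four points in the plane with no IP-stable 2-clustering, and proved that deciding existence is NP-hard.

Their paper considers three relaxations. One can allow a multiplicative error in the stability inequality, exclude some points, or allow some points to be unstable. Their algorithm for general metrics combines the first two. It excludes an $\varepsilon$-fraction of the points and has error $O(\log^2 n/\varepsilon)$ on the rest. Their experiments measure the third, and find that $k$-means++ leaves few points unstable.

Multiplicative error is now understood up to a constant: Aamand et al. (2023) achieve error $O(1)$ without excluding anyone. The other two relaxations keep the inequality exact and ask for it at most of the points. Can the error be reduced to 1 by excluding a small fraction of the data? Is there always a clustering with few unstable points? The second question already appears in Kleindessner et al. (2020). We are not aware of an earlier example that, for fixed $k$, forces the number of excluded or unstable points to grow with $n$.

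**Our Contributions.** We answer both questions negatively.

In Section 3 we construct Euclidean data sets in which every subset with an IP-stable $k$-clustering has $O(n/\log(n/k))$ points. Thus the error in the algorithm of Ahmadi et al. cannot be reduced to 1 for any constant $\varepsilon<1$. Since $k$ singletons are always stable, a constant fraction of the points can be kept in the worst case if and only if $k=\Omega(n)$.

In Section 4 we turn their NP-hardness theorem into a gap theorem. Even if the whole data set has an IP-stable $k$-clustering, it is NP-hard to find one for a subset of more than $200\,n/\ln n$ points. This holds for every fixed $k\ge2$.

In Section 5 we construct data sets in which every $k$-clustering has only $O\big(n\sqrt{\log\log k/\log k}+k\big)$ stable points. On the other hand, $\max\{n/k,\,k-1\}$ stable points are always achievable. So the worst-case fraction of stable points tends to zero exactly when $k\to\infty$ and $k=o(n)$. We also show that a constant fraction of unstable points is unavoidable for every $k$ from 2 up to a small constant times $n$.

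## 2 Individual Preference Stability

Let $\mathcal D$ be a finite set with a symmetric distance function $d$. Write $\bar d(x,C)$ for the average of $d(x,y)$ over $y\in C\setminus\{x\}$. A $k$-clustering is a partition into $k$ nonempty clusters, and $C(x)$ denotes the cluster containing $x$.

**Definition 1 (IP-stability; Ahmadi et al., 2022).** A point $x$ is *stable* if $C(x)=\{x\}$, or if $\bar d(x,C(x))\le\bar d(x,C)$ for every other cluster $C$. A clustering is *IP-stable* if all its points are stable.

**Definition 2 (Partial clustering).** A *partial $k$-clustering* of $\mathcal D$ is a $k$-clustering of a subset $S\subseteq\mathcal D$, and its *size* is $|S|$. Excluded points play no role in deciding whether it is IP-stable.

These definitions make sense for any symmetric real *weight function* $w$ in place of $d$. We describe our examples by weights and convert them to distances with the following lemma.

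**Lemma 1.** *Let $w$ be a symmetric weight function on $n$ points with $|w|\le W$, and let $d(x,y)=1+w(x,y)/(3nW)$ for $x\neq y$. Then $d$ is the metric of $n$ points in Euclidean space. In every partial clustering, the same points are stable under $w$ and under $d$.*

*Proof.* Averages commute with increasing affine maps, which gives the second statement. By Schoenberg (1935), $d$ is Euclidean if $\sum_{x\ne y}c_xc_yd(x,y)^2\le0$ whenever $\sum_xc_x=0$. Since $|d(x,y)^2-1|\le1/n$, this sum is at most $-\sum_xc_x^2+\frac1n(\sum_x|c_x|)^2\le0$. ∎

Throughout, $H=n^3$, where $n$ is the number of points of the data set being constructed. We often use that two distinct fractions with denominators at most $n$ differ by at least $1/n^2$, which is more than $1/H$.

### 2.1 Related Work and Concepts

**Clustering Stability.** Balcan et al. (2008) and Daniely et al. (2012) recover clusterings that satisfy the stability inequality with a margin. For IP-stability with multiplicative error, Mosenzon and Vakilian (2024) complement the result of Aamand et al. with an analysis of local search and a near-linear time algorithm for small $k$.

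**Community Structures.** For unweighted graphs, IP-stability corresponds to the community structures of Olsen (2013). Bazgan et al. (2020) construct infinitely many graphs with no such partition into two parts. In their infinite family, deleting four vertices leaves a graph that has one. They force vertices onto particular sides and then compare the sizes of the sides, as we do in Proposition 2.

**Techniques.** The additive shift in Lemma 1 comes from the hardness proof of Ahmadi et al. Using rapidly decreasing weights to make a symmetric game behave sequentially is standard in reductions between local search problems (Schäffer and Yannakakis, 1991). Our block sizes follow the harmonic profile familiar from the equal-revenue example in auction theory.

## 3 Partially Stable Clustering

**Theorem 1.** *For all integers $2\le K<n$ there is a Euclidean data set of $n$ points in which, for every $2\le k\le K$, every IP-stable partial $k$-clustering has size at most*
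$$\frac{8n}{\ln(n/K)}.$$

**High-level Idea.** We arrange the points in a sequence of blocks. Whatever is deleted, the first remaining point of a block repels the rest of that block. Given two clusters, this point joins the one that has so far collected the smaller fraction of its final size. The rest of the block therefore goes to the cluster that is already ahead.

Both fractions must end at 1, so the first points of the blocks have to compensate for all the others. If the ratio of the cluster sizes is $\rho$, a block can then contribute only about $\rho$ points on average. Placing the small blocks first makes blocks much smaller than $\rho$ nearly useless. With block sizes $M/i$, only about $M/\rho$ blocks are large enough, so only $O(M)$ points survive.

### 3.1 The Staircase

We give the construction in the generality needed for Section 4. Fix a real $M>0$ and integers $1\le s\le r$. The *staircase* consists of blocks
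$$Q_r,\ Q_{r-1},\ \dots,\ Q_s\qquad\text{with } |Q_i|=\lceil M/i\rceil,$$
in this order. Number its points $1,2,\dots$ block by block, starting with $Q_r$. The data set may contain a further set $Z$ of points. These have weight 0 to the staircase and arbitrary weights among themselves.

Let $n$ be the total number of points and $\delta=H^{-(n+1)}$. For staircase points $y<x$, set
$$w(x,y)=\begin{cases}\delta^xH^{n-y}&\text{if $x$ and $y$ are in the same block,}\\ \delta^x&\text{otherwise.}\end{cases}$$

The stability of $x$ is unchanged if we replace its weights by $w_x(y)=w(x,y)/\delta^x$. We write $\bar w_x(C)$ for their average over $C\setminus\{x\}$. The rescaled weights are as follows.

| Position of $y$ | $w_x(y)$ |
|---|---|
| before $x$, in the same block | $H^{n-y}$, which is at least $H$ |
| in an earlier block | $1$ |
| after $x$, or in $Z$ | between $0$ and $1/H$ |

### 3.2 Two Clusters

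Fix two clusters $A,B$ of an IP-stable partial clustering. Let $a=|A|$, $b=|B|$ and $\rho=a/b$. If a block meets $A\cup B$, its *leader* is its first point in $A\cup B$, and its other points in $A\cup B$ are *followers*. If an initial sequence of blocks contains $a'$ points of $A$ and $b'$ points of $B$, the *balance* after these blocks is $T=a'-\rho b'$.

**Claim 1.**

1. *No follower is in the same cluster as its leader.*
2. *Suppose $a,b\ge2$. The balance just before a block is nonnegative if its leader is in $B$, and nonpositive if its leader is in $A$.*

*Proof.* Suppose a follower $x$ shares a cluster with its leader $y$. Then $\bar w_x(C(x))\ge H^{n-y}/n$. Every point of the other cluster has rescaled weight at most $H^{n-y-1}$. Since $H>n$, the point $x$ is unstable. This proves (1).

For (2), let $y\in B$ be a leader, and let $a',b'$ count the points of $A$ and $B$ in earlier blocks. No point of $A\cup B$ precedes $y$ in its block, so
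$$\frac{b'}b\le\bar w_y(B)\le\bar w_y(A)\le\frac{a'}a+\frac1H.$$
Both fractions have denominator at most $n$. Hence $b'/b\le a'/a$, that is, $T\ge0$. The case $y\in A$ is symmetric. ∎

**Lemma 2.** *Let $z=|B\cap Z|$. Then*

1. $|A\setminus Z|\le(3+2z/s)M+2r$;
2. $\min\{a,b\}\le2(r+|Z|)$.

*Proof.* Call a block *feeding* if its leader is in $B$. Let $f_i$ be the number of followers in a feeding block $Q_i$, so that $f_i<M/i$. By Claim 1, the set $A\setminus Z$ consists of the followers in the feeding blocks and at most $r$ leaders.

Both statements are trivial if $a=1$. If $b=1$, there is at most one feeding block, and both follow at once. So assume $a,b\ge2$.

The balance starts at 0 and ends at $(a-|A\cap Z|)-\rho(b-z)\le\rho z$. By Claim 1, it evolves as follows.

- Before a feeding block $Q_i$ it is nonnegative, and that block changes it by $f_i-\rho$.
- Before any other block that meets $A\cup B$ it is nonpositive, and that block raises it by at most 1.
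- The remaining blocks leave it unchanged.

Consequently $\max\{T,0\}$ changes by at least $f_i-\rho$ across a feeding block, and does not decrease across any other block. For any $\theta$, the blocks with $i<\theta$ form a final segment of the staircase. Summing over this segment gives
$$\sum_{Q_i\text{ feeding},\ i<\theta}(f_i-\rho)\le\rho z.\tag{1}$$

To prove the first statement, take $\theta=2M/\rho$. Fewer than $\theta$ blocks have $i<\theta$. If there is any such block, then $s<\theta$, so $\rho<2M/s$. By (1), the feeding blocks with $i<\theta$ contain at most $\rho\theta+\rho z\le2M+2Mz/s$ followers.

Now consider the feeding blocks with $i\ge\theta$, if there are any. They satisfy $f_i<\rho/2$, so each lowers the balance by at least $f_i$. Let $Q_m$ be the last of them. The balance before $Q_m$ is nonnegative, and the non-feeding blocks have raised it by at most $r$ in total. Hence the feeding blocks before $Q_m$ contain at most $r$ followers. The block $Q_m$ contains at most $M$. Adding the leaders proves the first statement.

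For the second, let $F$ be the total number of followers in feeding blocks. Applying (1) to all blocks gives $F\le\rho(r+|Z|)$. Also $F\ge a-r-|Z|$. If $a>2(r+|Z|)$, then
$$\frac a2<F\le\frac ab(r+|Z|),$$
so $b<2(r+|Z|)$. ∎

*Proof of Theorem 1.* Let $R=n/K$. Take the staircase with
$$Z=\emptyset,\qquad s=1,\qquad r=\lfloor\sqrt R\rfloor,\qquad M=\frac{n}{\ln(r+1)}.$$
It has at least $M\sum_{i\le r}1/i\ge n$ points. A partial clustering of a subset is also a partial clustering of the staircase, so we may keep any $n$ of these points and apply Lemma 1.

By Lemma 2, the largest cluster of an IP-stable partial $k$-clustering has at most $3M+2r$ points, and every other cluster has at most $2r$. The total is at most
$$3M+2Kr\le\frac{6n}{\ln R}+\frac{2n}{\sqrt R}\le\frac{8n}{\ln R}.\qquad∎$$

## 4 NP-Hardness

Theorem 1 leaves room for an algorithm that keeps most of the points whenever this is possible. We rule that out unless P = NP. The input is a distance matrix with rational entries.

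**Theorem 2 (Gap hardness of IP-stable clustering).** *For every fixed $k\ge2$, it is NP-hard to distinguish the following two cases for a Euclidean data set of $n$ points.*

1. *The whole data set has an IP-stable $k$-clustering.*
2. *For every $2\le k'\le\sqrt n$, every IP-stable partial $k'$-clustering has size at most $200\,n/\ln n$.*

In particular, the largest size of an IP-stable partial $k$-clustering is NP-hard to approximate within a factor $o(\log n)$.

**High-level Idea.** The staircase is unstable because its leaders are too few. If the small clusters could be padded with points from elsewhere, the large cluster would stay ahead throughout and every point would be stable. We supply the padding as the vertex set $Z$ of a graph. The vertices in a small cluster must form an independent set, so enough padding is available only when the graph has a large independent set. The proof is in Appendix A.

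## 5 The Number of Unstable Points

We now cluster all the points and count how many are stable. The following baseline is proved in Appendix B.

**Proposition 1.** *For $1\le k\le n$, every data set of $n$ points has a $k$-clustering with at least $\max\{n/k,\,k-1\}$ stable points.*

This is a constant fraction when $k=O(1)$ or $k=\Omega(n)$. No constant fraction is possible between these extremes.

**Theorem 3.** *Let $L\ge2$ be an integer and $n\ge L^{2L}$. There is a Euclidean data set of $n$ points in which, for every $k\ge L^{2L}$, every $k$-clustering has at most*
$$\frac{5n}{\sqrt L}+4k$$
*stable points.*

For a given large $k$ we may take $L=\Theta(\log k/\log\log k)$, which gives the bound stated in the introduction.

**High-level Idea.** We reverse the staircase: blocks now shrink along the order, and earlier blocks attract rather than repel. The points of a block of size $q$ want to occupy the $q$ clusters that have collected the largest fractions of their final sizes. We use $L$ windows with very different block sizes. Each window needs clusters of its own size range, and it needs its own part of the interval $[0,1]$ through which these fractions rise. Sharing both resources leaves only about $\sqrt L$ windows' worth of stable points.

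### 5.1 Structure of the Hard Instance

Let $q_j=L^{2(L-j)}$ for $j=1,\dots,L$, and let $M$ be the largest multiple of $q_1$ with $LM\le n$. *Window $j$* consists of $M/q_j$ blocks of $q_j$ points each. Order the blocks window by window. The remaining points, of which there are fewer than $Lq_1\le k$, form one-point blocks at the end.

Number the blocks $1,2,\dots$. For distinct points $x$ in block $u$ and $y$ in block $v$, set
$$w(x,y)=\begin{cases}H^{1-u}&\text{if }u=v,\\-H^{-\max\{u,v\}}&\text{otherwise.}\end{cases}$$
Rescale the weights of $x$ by the factor $H^u$. Then $w_x(y)$ equals $H$ in the block of $x$, equals $-1$ in earlier blocks, and lies in $[-1/H,0)$ in later blocks.

Fix a $k$-clustering. The *share* of a cluster, at a position between two blocks, is the fraction of its points that lie before this position. Call a point *settled* if it is stable, lies in a window, and is not a singleton cluster. At most $2k$ stable points are not settled.

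Let $x$ be settled. Suppose its cluster has $c$ points, of which $p$ lie in blocks before that of $x$. Define
$$\lambda(x)=\frac p{c-1},\qquad\mu(x)=\frac{p+1}c.$$

**Claim 2.** *A settled point $x$ is the only point of its cluster in its block $Q$. Every cluster disjoint from $Q$ has share at most $\lambda(x)$ just before $Q$.*

*Proof.* Since $k>|Q|$, some cluster is disjoint from $Q$, and $x$ has negative average weight to it. If $C(x)$ had a second point in $Q$, then $\bar w_x(C(x))\ge(H-n)/n>0$, and $x$ would be unstable.

Hence $\bar w_x(C(x))\ge-\lambda(x)-1/H$. A cluster $C'$ disjoint from $Q$ with share $\sigma$ has $\bar w_x(C')\le-\sigma$. Stability gives $\sigma\le\lambda(x)+1/H$. Both $\sigma$ and $\lambda(x)$ are fractions with denominator at most $n$, so $\sigma\le\lambda(x)$. ∎

It follows that $\mu(x)$ is the share of $C(x)$ just after the block of $x$, and that distinct settled points of one cluster have distinct values of $p$. Let $J(x)$ be the open interval $(\lambda(x),\mu(x))$. Its length is $(1-\lambda(x))/c$.

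Let $\Theta_j$ be the $(q_j+1)$-th largest share just before window $j$, and put $\Theta_{L+1}=1$. Shares increase and the $q_j$ decrease, so $0=\Theta_1\le\dots\le\Theta_{L+1}=1$. Write $\Delta_j=\Theta_{j+1}-\Theta_j$.

**Claim 3.** *Every settled point $x$ in window $j$ has $\lambda(x)\ge\Theta_j$. Each real number lies in at most $q_j$ of the intervals $J(x)$ of these points.*

*Proof.* At least $q_j+1$ clusters have share at least $\Theta_j$ throughout window $j$. One of them is disjoint from the block of $x$, so the first statement follows from Claim 2.

Suppose $\tau$ lies in $m$ of the intervals. Intervals from the same cluster are disjoint, because $(p+1)/c\le(p+1)/(c-1)$. So the $m$ points belong to different clusters. Among these points, choose $x$ in the latest block $Q$. Just after $Q$, all $m$ clusters have share greater than $\tau>\lambda(x)$. A cluster disjoint from $Q$ has the same share before and after $Q$. By Claim 2, all $m$ clusters therefore meet $Q$, and $m\le q_j$. ∎

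### 5.2 Counting the Stable Points

*Proof of Theorem 3.* Let $\eta=1/\sqrt L$. We divide the settled points into five groups, placing each point in the first group that applies. Below, $j$ is the window of $x$ and $c=|C(x)|$. By Claim 2, a cluster has at most $M/q_j$ settled points in window $j$.

*(a) $\lambda(x)>1-\eta$.* The values of $\lambda$ within a cluster are distinct multiples of $1/(c-1)$. So a cluster contributes at most $\eta c+1$ points, and the total is at most $n/\sqrt L+k$.

*(b) $\mu(x)>\Theta_{j+1}$.* Here $j<L$, and $C(x)$ has share greater than $\Theta_{j+1}$ just before window $j+1$. At most $q_{j+1}$ clusters have this property. Window $j$ contributes at most $q_{j+1}M/q_j=M/L^2$ points, and the total is at most $n/L^2$.

Every remaining point satisfies
$$\Theta_j\le\lambda(x)\le\mu(x)\le\Theta_{j+1}\qquad\text{and}\qquad1-\lambda(x)\ge\eta.$$

*(c) $c>Ln/q_j$.* There are fewer than $q_j/L$ clusters of this size. Each window contributes at most $M/L$ points, and the total is at most $n/L$.

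*(d) $c\le n/(Lq_j)$.* The interval $J(x)$ has length at least $\eta Lq_j/n$ and lies in $[\Theta_j,\Theta_{j+1}]$. By Claim 3, the lengths of these intervals in window $j$ sum to at most $q_j\Delta_j$. Window $j$ thus contributes at most $\Delta_jn/\sqrt L$ points, and the total is at most $n/\sqrt L$.

*(e) $n/(Lq_j)<c\le Ln/q_j$.* Since $q_{j+1}=q_j/L^2$, these size ranges are disjoint for different $j$. Let $k_j$ be the number of clusters in the $j$-th range and $V_j$ their total size, so $\sum_jk_j\le k$ and $\sum_jV_j\le n$. A cluster of size $c$ has at most $\Delta_jc+1$ values of $\lambda$ in $[\Theta_j,\Theta_{j+1}]$. Window $j$ has only $M$ points, so it contributes at most
$$\min\{M,\ \Delta_jV_j+k_j\}\le\sqrt{M\Delta_jV_j}+k_j.$$
By Cauchy–Schwarz and $\sum_j\Delta_j=1$, the total is at most $\sqrt{Mn}+k\le n/\sqrt L+k$.

Adding the five groups and the stable points that are not settled gives at most $5n/\sqrt L+4k$. Lemma 1 makes the data set Euclidean. ∎

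### 5.3 Small Values of $k$

Theorem 3 is informative only for large $k$. The next result, proved in Appendix B, covers the remaining values.

**Proposition 2.** *For $k\ge2$ and $n\ge4k$, there is a Euclidean data set of $n$ points in which every $k$-clustering has at least $n/(12k)-1$ unstable points.*

**Corollary 1.** *There is an absolute constant $c_0>0$ such that, whenever $2\le k\le c_0n$, some Euclidean data set of $n$ points has at least $c_0n$ unstable points in every $k$-clustering.*

*Proof.* Let $K_0=100^{200}$ and $c_0=1/(24K_0)$. If $k\ge K_0$, apply Theorem 3 with $L=100$. Otherwise apply Proposition 2, noting that $n\ge48K_0$. ∎

## 6 Discussion

Exact IP-stability cannot in general be restored by excluding outliers. For every $k=o(n)$, one may have to exclude all but a vanishing fraction of the data. Tolerating unstable points fails in the same way once $k$ also grows.

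These results concern exact stability. Our examples are high-dimensional, and their distances differ from 1 by at most $1/(3n)$, so the individual violations are small. By the theorem of Aamand et al., no such examples exist once a sufficiently large constant error is allowed.

We have determined when the two worst-case fractions vanish, but not their rates. Does every data set have an IP-stable partial 2-clustering of size $\Omega(n/\log n)$? For $k\le\sqrt n$, where between $1/k$ and $O(\sqrt{\log\log k/\log k})$ does the worst-case fraction of stable points lie? It would also be interesting to understand both relaxations in fixed dimension.

## References

- A. Aamand, J. Y. Chen, A. Liu, S. Silwal, P. Sukprasert, A. Vakilian, and F. Zhang. Constant approximation for individual preference stable clustering. In *NeurIPS*, 2023.
- S. Ahmadi, P. Awasthi, S. Khuller, M. Kleindessner, J. Morgenstern, P. Sukprasert, and A. Vakilian. Individual preference stability for clustering. In *ICML*, 2022.
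- M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008.
- C. Bazgan, J. Chlebíková, and C. Dallard. Graphs without a partition into two proportionally dense subgraphs. *Information Processing Letters*, 2020. arXiv:1806.10963.
- A. Daniely, N. Linial, and M. Saks. Clustering is difficult only when it does not matter. arXiv:1205.4891, 2012.
- J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182:105–142, 1999.
- M. Kleindessner, P. Awasthi, and J. Morgenstern. A notion of individual fairness for clustering. arXiv:2006.04960, 2020.
- R. Mosenzon and A. Vakilian. Scalable algorithms for individual preference stable clustering. In *AISTATS*, 2024.
- M. Olsen. A general view on computing communities. *Mathematical Social Sciences*, 66(3):331–336, 2013.
- A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1):56–87, 1991.
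- I. J. Schoenberg. Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espaces distanciés vectoriellement applicable sur l'espace de Hilbert". *Annals of Mathematics*, 36(3):724–732, 1935.
- D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 3:103–128, 2007.

## Appendix

## A Proof of Theorem 2

Let $\alpha(G)$ denote the independence number of a graph $G$ on $N$ vertices. We use the theorem of Håstad (1999), as derandomized by Zuckerman (2007): for every $\gamma\in(0,1/2)$, it is NP-hard to distinguish $\alpha(G)\ge N^{1-\gamma}$ from $\alpha(G)\le N^\gamma$. We take $\gamma=1/3$ and may assume that $N$ is sufficiently large in terms of $k$.

**The reduction.** For $j=1,\dots,k-1$, let $G_j$ be the disjoint union of $k-j$ copies of $G$. Form $G^*$ from $G_1,\dots,G_{k-1}$ by adding all edges between different $G_j$. Then $\alpha(G^*)=(k-1)\alpha(G)$.

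Let $Z$ be the vertex set of $G^*$, so $N\le|Z|\le k^2N$. Give weight 1 to its edges and 0 to its non-edges. Add the staircase with
$$M=N^3,\qquad s=k\lceil N^{1/3}\rceil,\qquad r=\lceil N^{1/2}\rceil.$$
For large $N$, the total number of points satisfies
$$\tfrac17M\ln N\le n\le M\ln N.\tag{2}$$
Moreover $r\le|Z|$ and $4|Z|^2\le M$, and every block has at least $M/r\ge k$ points. All weights have $O(n^2\log n)$ bits, so Lemma 1 yields a Euclidean distance matrix in polynomial time.

**"Large independent set ⇒ IP-stable $k$-clustering."** Let $I$ be a maximal independent set of $G$ with $|I|\ge N^{2/3}$. For $j=1,\dots,k-1$, let $B_j$ consist of all copies of $I$ in $G_j$ and the $j$-th point of every block. Let $A$ contain everything else.

The sizes $b_j=|B_j|=(k-j)|I|+r-s+1$ satisfy
$$N^{2/3}+1\le b_j\le2|Z|\qquad\text{and}\qquad b_{j+1}<b_j-1.$$
By (2), $|A|>M$. We check every type of point.

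*Vertices in $B_j$.* They have weight 0 to the rest of their cluster, and all weights are nonnegative.

*Vertices in $A$.* Such a vertex $v$ has a neighbor in every $B_j$. If $v$ is in $G_j$ this follows from the maximality of $I$, and otherwise from the added edges. Hence
$$\bar w(v,B_j)\ge\frac1{2|Z|}\ge\frac{|Z|}{|A|-1}\ge\bar w(v,A).$$

*Staircase points $x\in A$.* Let $y$ be the $k$-th point of the block of $x$. All rescaled weights from $x$ to $A$ are at most $H^{n-y}$. Each $B_j$ has a point before $y$ in this block, so $\bar w_x(B_j)\ge H^{n-y+1}/n\ge H^{n-y}$.

*The point $x\in B_j$ in the first block.* Each other cluster contains one of the points $1,\dots,k$, so its average weight to $x$ is at least $\delta^k/n$. The other points of $B_j$ lie in later blocks or in $Z$. Their weights to $x$ are at most $\delta^{k+1}\le\delta^k/n$.

*A point $x\in B_j$ with $h\ge1$ blocks before its own.* We have
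$$\bar w_x(B_j)\le\frac h{b_j-1}+\frac1H\le2.$$
There are three kinds of competing cluster.

- For $j'<j$, the cluster $B_{j'}$ has a point before $x$ in the same block, so $\bar w_x(B_{j'})\ge H/n\ge2$.
- For $j'>j$, we have $\bar w_x(B_{j'})\ge h/b_{j'}>h/(b_j-1)$.
- The earlier blocks contain $a'\ge h(M/r-k)$ points of $A$. By (2), $(M/r-k)(b_j-1)\ge\frac12N^{19/6}>n$. Therefore $\bar w_x(A)\ge a'/|A|>h/(b_j-1)$.

In the last two cases the strict inequality is between fractions with denominators at most $n$, so the gap exceeds $1/H$. Thus $x$ is stable.

**"Small independence number ⇒ no large IP-stable partial clustering."** Suppose $\alpha(G)\le N^{1/3}$, so that $\alpha(G^*)\le s$. Consider an IP-stable partial $k'$-clustering with $2\le k'\le\sqrt n$, and let $A$ be a largest cluster.

By Lemma 2(2), every other cluster has at most $2(r+|Z|)\le4|Z|$ points. Together these clusters have at most $4|Z|\sqrt n\le M$ points.

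We claim that $|A|\le6M$. Assume $|A|>M$, and let $B$ be another cluster. If a vertex $v\in B\cap Z$ had a neighbor in $B$, then
$$\bar w(v,B)>\frac1{4|Z|}\ge\frac{|Z|}{|A|}\ge\bar w(v,A),$$
and $v$ would be unstable. So $B\cap Z$ is independent and has at most $s$ points. Lemma 2(1) now gives $|A|\le5M+2r+|Z|\le6M$.

The partial clustering therefore has size at most $7M$. By (2), $M\le7n/\ln N$ and $\ln n\le4\ln N$. Hence $7M\le196\,n/\ln n$. ∎

## B Missing Proofs from Section 5

### B.1 Proof of Proposition 1

A clustering with $k-1$ singletons has at least $k-1$ stable points.

For the other bound, choose a uniformly random surjection from $\mathcal D$ to $\{1,\dots,k\}$. Fix $x$ and condition on the labels of all other points. If they miss a label, then $x$ is a singleton and is stable. Otherwise the label of $x$ is uniform, and $x$ is stable whenever it joins a cluster at minimum average distance. Thus each point is stable with probability at least $1/k$. ∎

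### B.2 Proof of Proposition 2

Take $\lfloor n/(4k)\rfloor$ disjoint gadgets. Each has $k$ points of type $v$, $k-1$ points of type $u$, and $2k+1$ points of type $p$. Within a gadget, the weight is

- $H^3$ between two points of type $v$;
- $H^2$ between two points of type $u$;
- $H$ between types $u$ and $v$;
- $1$ between types $p$ and $u$.

All other weights are 0, including those of any leftover points. Fix a $k$-clustering, and call a gadget *good* if all its points are stable. Consider a good gadget. All types below refer to its points.

The points of type $v$ lie in different clusters. Otherwise two of them would have average weight at least $H^3/n$ to their own cluster, and at most $H$ to a cluster containing no point of type $v$. Similarly, the points of type $u$ lie in different clusters, since $H^2/n>H$.

Exactly one cluster $C^*$ therefore contains no point of type $u$. The points of type $p$ have average weight 0 to $C^*$ and positive average weight to every other cluster, so they all lie in $C^*$.

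Let $C\neq C^*$ be a cluster, and let $u$ be its point of type $u$. Both $C$ and $C^*$ contain exactly one point of type $v$, so
$$\frac H{|C|-1}\le\bar w(u,C)\le\bar w(u,C^*)\le\frac H{|C^*|}+1.$$
Dividing by $H$ and comparing fractions gives $|C^*|\le|C|-1$.

Thus $C^*$ is the unique smallest cluster. It is the same for all good gadgets and has fewer than $n/k$ points. Each good gadget places $2k+2\ge6$ points in it, so there are fewer than $n/(6k)$ good gadgets. At least $\lfloor n/(4k)\rfloor-n/(6k)\ge n/(12k)-1$ gadgets contain an unstable point. Lemma 1 completes the proof. ∎
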